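# Penalising the biases enforces sparsity only up to a factor two

Claude

*Autonomous unpublished manuscript*

## Abstract

For one hidden layer ReLU networks with univariate inputs and a free skip connection, Boursier and Flammarion (2023) showed that the interpolator of minimal norm, biases included, has the fewest possible kinks when the data have no long convex or concave region. This work solves the problem on regions of any length. The minimal norm interpolator can be read off a taut string, which yields an exact linear time algorithm and a criterion for sparse recovery.

We deduce lower bounds for smooth targets. On a regular grid of $n$ points, the ratio between the number of kinks and the optimal number is governed by an obstacle problem. For the sine on $[0,\pi]$, it tends to its largest possible value, $2$. For $x^2$ on $[1,2]$ and large $n$, there are $n/2-1$ kinks if $n$ is even and $n-3$ if $n$ is odd. Independent label noise of size between $n^{-4}$ and $n^{-2}$ drives the ratio to $2$ for every non-affine analytic target, and both exponents are sharp. With random inputs and exact labels, the ratio converges to a universal constant strictly between $1$ and $2$.

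## 1 Introduction

Norm regularisation is expected to make the neurons of a wide network align along a few directions. Univariate ReLU networks with one hidden layer allow this expectation to be tested exactly. When the biases are left out of the norm, minimal norm interpolators can have arbitrarily many kinks (Savarese et al., 2019; Hanin, 2021; Debarre et al., 2022). Boursier and Flammarion (2023) found that counting the biases selects a single interpolator. It is a sparsest one provided that no six consecutive data points are in strictly convex or strictly concave position.

A fine sample of a curved function never meets this condition. This leaves two questions.

**Question 1.** *What is the minimal norm interpolator on a long convex region, and when is it a sparsest one?*

**Question 2.** *How many superfluous kinks does it have when the data come from a smooth target?*

Boursier and Flammarion (2023, Appendix A) state a criterion for regions of exactly six points, together with an example where it fails. They leave longer regions open. From simulations with 35 points, they suggest that the number of kinks might approach their upper bound $n-1$, which is about twice the optimum.

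Later works took other directions. Joshi et al. (2024) bound the interpolator between neighbouring chords in order to study overfitting. Kim et al. (2025) show that uniqueness is lost without the skip connection or in higher dimension. Nakhleh and Nowak (2025) remove the condition on the data by using non-convex $\ell^p$ penalties. Del Grande et al. (2026) bound the number of neurons from above and, for a fixed non-degenerate problem, prove that it is stable under small noise. Drabik et al. (2026) characterise the solution in classification, where it is unique and sparsest. To our knowledge, the six point analysis remains the best available answer to both questions.

**Contributions.** After the setting is recalled in Section 2, Section 3 answers Question 1. Theorem 1 turns the data into a zigzag polygonal chain and reads the kinks off a taut string threaded through it.

Sections 4 and 5 answer Question 2. For a regular grid, Theorem 2 gives the limiting number of kinks, which may depend on the parity of $n$. In particular, no non-affine analytic target enjoys sparse recovery for all large $n$. Theorem 3 shows that very small label noise produces the worst possible factor two for every such target. Theorem 4 treats independent random inputs. The main text gives the ideas of the proofs, and the Appendix gives them in full.

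## 2 Minimal norm and sparsest interpolators

We consider networks $f(x)=a_0x+b_0+\sum_{j\ge1}a_j(w_jx+b_j)_+$ of unrestricted width, with cost $\frac12\sum_{j\ge1}(a_j^2+w_j^2+b_j^2)$. By Theorem 1 of Boursier and Flammarion (2023), the cost of representing a Lipschitz function $f$ is $\int\omega\,\mathrm d|f''|$, where $\omega(x)=\sqrt{1+x^2}$. For data with $x_1<\dots<x_n$, the minimal norm interpolator thus solves

$$\min_f\ \int_{\mathbb R}\omega\,\mathrm d|f''|\quad\text{such that } f(x_i)=y_i\text{ for all } i\in[n].\tag{1}$$

Write $K$ for its number of kinks, and $K_{\min}$ for the smallest number of kinks of any interpolator.

Let $\delta_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$. Set $c_i=\delta_i-\delta_{i-1}$ for $1<i<n$, and $c_1=c_n=0$. A *run* is a maximal set of consecutive indices on which $c_i$ has a constant non-zero sign. A run of length $m$ corresponds to a convex or concave region of $m+2$ points. Lemma 4 of Boursier and Flammarion (2023) states that

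$$K_{\min}=\sum_{\text{runs}}\lceil m/2\rceil;\tag{2}$$

see also Debarre et al. (2022). Finally, let $\theta_i=\arctan x_i$ and $\Delta_i=\theta_{i+1}-\theta_i$.

**Assumption 1.** *For every $i\in[n-1]$, $\Delta_i<\pi/2$. Equivalently, $1+x_ix_{i+1}>0$.*

This holds if the inputs have the same sign, or if consecutive inputs are less than $2$ apart. Appendix A shows that some such condition is needed even for short runs.

## 3 Minimal norm interpolator as a taut string

Let $e_i=(-1)^{i+1}$ and $M_i=|c_i|\,\omega(x_i)$. Define angles $\alpha_i$ and points $Q_i=(s_i,z_i)$, for $i\in[n-1]$, by

$$\alpha_{i+1}=\alpha_i-e_i\Delta_i,\qquad Q_i-Q_{i-1}=M_i(\cos\alpha_i,\sin\alpha_i).\tag{3}$$

The point $Q_1$ is arbitrary. The angle $\alpha_1$ is chosen so that all $\alpha_i$ lie in $(-\pi/2,\pi/2)$, which is possible since $\sum_i\Delta_i<\pi$.

The chain $(Q_i)$ moves rightwards, turning clockwise at odd vertices and anticlockwise at even ones. We call $Q_i$ an *upper gate* if $i$ is odd and a *lower gate* if $i$ is even. Gate $i$ is *pinned* if $c_ic_{i+1}\le0$.

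The *taut string* $T:[s_1,s_{n-1}]\to\mathbb R$ minimises $\int T'^2$ among the functions that pass through the pinned gates, weakly below the upper gates and weakly above the lower gates. Gate $i$ is *touched* if $T(s_i)=z_i$, and *cleared* otherwise. An *arch* is a maximal set of consecutive cleared gates.

The string is affine between consecutive gates, so it solves a strictly convex quadratic program. Among feasible polygonal lines, it is characterised by the optimality conditions of this program, which we call the *bending rule*:

> The slope does not change at a cleared gate. At a touched gate that is not pinned, it can only increase if the gate is upper, and only decrease if the gate is lower.

In particular, translations, positive rescalings of either axis and shears $(s,z)\mapsto(s,z+\lambda s)$ preserve the set of touched gates.

When $c_i\neq0$, let $\beta_i\in(-\pi/2,\pi/2)$ be the inclination of $T$ on $[s_{i-1},s_i]$, and let $\phi_i=e_i(\alpha_i-\beta_i)$.

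**Theorem 1.** *Under Assumption 1, the unique minimiser of (1) has exactly the following kinks:*

1. *one at $\tan(\theta_i+\phi_i)\in(x_i,x_{i+1})$ for each cleared gate $i$;*
2. *one at $x_i$ for each $i$ such that $c_i\ne0$ and gates $i-1$ and $i$ are both touched.*

*Consequently, $K=\#\{i:c_i\neq0\}-\#\{\text{arches}\}$.*

The construction has a geometric origin. The cost of a convex piecewise affine function is the length of the graph of its Legendre transform, and interpolation forces this graph to touch each side of a convex polygon. The chain (3) unfolds that polygon by successive reflections. This is Schwarz's method for Fagnano's problem, which Czyzowicz et al. (1991) applied to general convex polygons. Taut strings are also classical in total variation denoising (Mammen and van de Geer, 1997).

The proof builds a dual certificate from the angles $\phi_i$. Such certificates are a standard tool for minimal norm problems (see, e.g., Kim et al., 2025; Del Grande et al., 2026).

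**Corollary 1.** *Under Assumption 1:*

1. *$K=K_{\min}$ if and only if every run carries $\lfloor m/2\rfloor$ arches, where $m$ is its length.*
2. *A run $\{l+1,\dots,l+m\}$ of even length meets this condition if and only if the polygonal line $Q_lQ_{l+2}\cdots Q_{l+m}$ is convex (for odd $l$) or concave (for even $l$).*
3. *$K\le2K_{\min}-\#\{\text{runs}\}$.*

The first condition is automatic for $m\le3$, which recovers the guarantee of Boursier and Flammarion.

**Remark 1.** The bending rule also characterises the shortest path through the gates, which the funnel algorithm of Lee and Preparata (1984) finds in linear time. With the amplitudes given in Appendix B, this solves (1) exactly in $O(n)$ arithmetic operations and evaluations of elementary functions.

## 4 Number of kinks for smooth targets

From now on, the labels come from a target $F$ on an interval $I=[x_-,x_+]$.

**Assumption 2.** *$F$ is $C^\infty$ on $I$, and $F''$ has finitely many zeros.*

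Every non-affine analytic function qualifies. Define

$$G=\frac{|F''|}{\omega},\qquad S(x)=\int_{x_-}^x\omega|F''|,\qquad L=S(x_+),\qquad g=G\circ S^{-1}.$$

Where $F''\neq0$, let $p=G'/S'=g'\circ S$.

For each sign $\pm$, let $A_\pm$ be the solution of the obstacle problem

$$\min_{A\in H^1(0,L)}\int_0^LA'^2\quad\text{such that}\quad|A|\le g,\quad A(0)=g(0),\quad A(L)=\pm g(L).\tag{4}$$

This problem is strictly convex. It is feasible because $g$ is smooth near any endpoint where it is positive. Its *contact set* is $C_\pm=\{x\in I:|A_\pm(S(x))|=G(x)\}$, and we write $|C_\pm|$ for the Lebesgue measure of this set.

**Theorem 2.** *Let Assumption 2 hold. Let $x_1=x_-,\dots,x_n=x_+$ be equally spaced, and $y_i=F(x_i)+r_i$ with $\max_i|r_i|=o(n^{-4})$. Take the sign $+$ along even $n$ and the sign $-$ along odd $n$. Then*

$$\liminf_{n\to\infty}\frac K{K_{\min}}\ \ge\ 2-\frac{|C_\pm|}{|I|}.$$

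*If $p'\neq0$ almost everywhere on $C_\pm$, the ratio converges to the right-hand side.*

For analytic $F$, the last condition can only fail if $p$ is constant, that is, if $F''$ is proportional to $\omega(x)e^{\lambda(x+x^3/3)}$ for some $\lambda$.

The idea of the proof is that, after rescaling, the upper and lower gates trace the graphs of $g$ and $-g$. The parity of $n$ decides on which of the two the string ends. Away from the contact set, every gate is cleared and each data point costs one kink. On the contact set, every second gate is touched and two data points share one kink.

**Corollary 2.** *In the setting of Theorem 2:*

1. *$\liminf K/K_{\min}>1$ along odd $n$. If $F''$ has a zero in $I$, this holds along all $n$.*
2. *If $F''$ vanishes at two points $u<v$, then $\liminf K/K_{\min}\ge1+(v-u)/|I|$.*

**Example 1.** For $F=\sin$ on $[0,\pi]$, Corollaries 1 and 2 give $K/K_{\min}\to2$.

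**Example 2.** For $F(x)=x^2$ on $[1,2]$ and all large enough $n$,

$$K=\begin{cases}n/2-1=K_{\min}&\text{if $n$ is even},\\ n-3=2K_{\min}-2&\text{if $n$ is odd}.\end{cases}$$

Refining the grid by a single point can thus almost double the number of neurons.

## 5 Random data

### 5.1 Noisy labels

On the contact set, the interpolator is as sparse as possible. This depends on a very precise alignment of the gates, which small noise destroys.

**Theorem 3.** *Let Assumption 2 hold and let the inputs be as in Theorem 2. Let $y_i=F(x_i)+\sigma_n\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. with mean $0$ and variance $1$.*

1. *If $n^4\sigma_n\to\infty$ and $n^2\sigma_n\to0$, then $K/n\to1$ and $K/K_{\min}\to2$ in probability.*
2. *If $n^2\sigma_n\to\infty$, there is $c>0$ such that $K/K_{\min}\le2-c$ with probability tending to $1$.*

The second point shows that the exponent $2$ is sharp. So is the exponent $4$: for bounded noise with $n^4\sigma_n\to0$, Example 2 still applies and gives $K=K_{\min}$ for large even $n$.

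The proof shows that a touched upper gate must lie on the convex minorant of the nearby upper gates. In the stated range, these gates fluctuate like a random walk, and a given point of a random walk is rarely on its convex minorant.

### 5.2 Random inputs

**Theorem 4.** *There is a universal constant $\kappa\in[1.01,\,1.8]$ with the following property. Let Assumption 2 hold, let the inputs be $n$ independent draws from a continuous positive density on $I$, and let $y_i=F(x_i)$. Then $K/K_{\min}\to\kappa$ in probability.*

The limit depends neither on the target nor on the density. The reason is that an unusually large gap between inputs forces the string to touch the two neighbouring gates. The problem then splits into short blocks, inside which the target and the density only act through scale factors.

**Remark 2.** Penalising $\lambda b_j^2$ instead of $b_j^2$ amounts to multiplying the inputs by $\sqrt\lambda$. Corollary 2 and Theorems 3 and 4 therefore hold unchanged for every fixed $\lambda>0$.

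## 6 Conclusion

With a free skip connection and under Assumption 1, penalising the biases gives fewer than twice the optimal number of kinks. This factor cannot be improved by assuming a smooth target. It is approached by a regularly sampled sine, and by every non-affine analytic target once the labels are slightly perturbed. Random inputs also leave a linear number of superfluous kinks. Our bounds on $\kappa$ are crude, and its exact value remains open.

## A Discussing Assumption 1

Take the inputs $(-11,-10,-9,10)$ and the labels $(0,0,1,39)$. There is a single run, of length $2$. The only interpolator with one kink is $2(x+9.5)_+$, whose cost exceeds $19$. The interpolator $(x+10)_++1.9\,x_+$ costs $\sqrt{101}+1.9<12$. Hence $K>K_{\min}$.

Theorem 3 of Boursier and Flammarion (2023), which guarantees sparse recovery for short runs, therefore needs a proviso when an extreme pair of inputs straddles the origin this widely. Assumption 1 is sufficient. The two results that we use from their paper, the cost formula and Equation (2), are not affected.

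## B Proofs of Section 3

Let $D_i=e_i(z_i-T(s_i))\ge0$. Set $d_i=D_i\cos\beta_i>0$ if gate $i$ is cleared, and $d_i=0$ otherwise.

**Lemma 1.** *Under Assumption 1:*

1. *If $c_i\neq0$, then $M_i\sin\phi_i=d_{i-1}+d_i$ and $0\le\phi_i<\pi/2$.*
2. *If $c_ic_{i+1}>0$, then $\phi_i+\phi_{i+1}\ge\Delta_i$, with equality if gate $i$ is cleared.*

*Proof.* By (3), $\phi_i+\phi_{i+1}=\Delta_i+e_i(\beta_{i+1}-\beta_i)$, so the second point is the bending rule. Next,

$$D_{i-1}+D_i=e_iM_i\cos\alpha_i\,(\tan\alpha_i-\tan\beta_i)=\frac{M_i\sin\phi_i}{\cos\beta_i}.$$

If gate $i-1$ is cleared, then $\beta_{i-1}=\beta_i$. This gives the identity in the first point. As $|\phi_i|<\pi$, it implies $\phi_i\ge0$. If $\phi_i>0$, one of the gates $i-1$ and $i$ is cleared, and the second point gives $\phi_i\le\max(\Delta_{i-1},\Delta_i)<\pi/2$. ∎

### B.1 Proof of Theorem 1

For $1<i<n$, let $H_i$ be the hat function supported on $[x_{i-1},x_{i+1}]$ with $H_i(x_i)=1$. The integral $\int H_i\,\mathrm df''$ is the difference between the slopes of the two chords of $f$ that meet at $x_i$. Since the affine part is free, $f\mapsto f''$ identifies the interpolators with the measures $\nu$ such that

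$$\int H_i\,\mathrm d\nu=c_i\qquad(1<i<n).\tag{5}$$

**The candidate.** Write $u(\theta)=(\cos\theta,\sin\theta)$, so that $(1,x_i)=\omega(x_i)u(\theta_i)$. If gate $i$ is cleared, then $\phi_i$ and $\phi_{i+1}$ are positive and sum to $\Delta_i$. So $\tau_i=\tan(\theta_i+\phi_i)$ lies in $(x_i,x_{i+1})$, and

$$\frac{d_i}{\sin\phi_i}u(\theta_i)+\frac{d_i}{\sin\phi_{i+1}}u(\theta_{i+1})=\mu_i\,(1,\tau_i),\qquad\mu_i=\frac{d_i(\cot\phi_i+\cot\phi_{i+1})}{\omega(\tau_i)}>0.$$

Indeed, the components orthogonal to $u(\theta_i+\phi_i)$ cancel. Comparing with $(1,\tau_i)=H_i(\tau_i)(1,x_i)+H_{i+1}(\tau_i)(1,x_{i+1})$ gives

$$\omega(x_j)\,\mu_iH_j(\tau_i)=d_i/\sin\phi_j\qquad\text{for }j\in\{i,i+1\}.$$

Let $\nu$ have an atom of mass $\operatorname{sign}(c_i)\mu_i$ at each such $\tau_i$. Let it also have an atom of mass $c_i$ at each $x_i$ with $c_i\ne0$ and $\phi_i=0$. By Lemma 1, these are the points listed in the theorem.

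If $\phi_i>0$, then

$$\omega(x_i)\int H_i\,\mathrm d\nu=\operatorname{sign}(c_i)\frac{d_{i-1}+d_i}{\sin\phi_i}=\omega(x_i)c_i.$$

If $\phi_i=0$ or $c_i=0$, both adjacent gates are touched and (5) is immediate. So $\nu$ is feasible.

**The certificate.** Define

$$\eta=\sum_{i:\,c_i\neq0}\operatorname{sign}(c_i)\,\omega(x_i)\cos(\phi_i)\,H_i.$$

For $|\psi|<\pi/2$, consider the affine function $\ell_\psi(x)=\cos\psi+x\sin\psi=\omega(x)\cos(\arctan x-\psi)$. It is at most $\omega$, with equality only at $\tan\psi$. We bound $\eta$ on each cell $[x_i,x_{i+1}]$.

Suppose that $c_i,c_{i+1}>0$; the case of two negative values is symmetric. By Lemma 1, there is $\psi\in[\theta_i,\theta_{i+1}]$ with $\psi-\theta_i\le\phi_i$ and $\theta_{i+1}-\psi\le\phi_{i+1}$. Then $0<\eta\le\ell_\psi$ at both ends of the cell, and hence on the whole cell. If gate $i$ is cleared, then $\psi=\theta_i+\phi_i$ and $\eta=\ell_\psi$ on the cell, so $\eta(\tau_i)=\omega(\tau_i)$.

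Suppose instead that $c_ic_{i+1}\le0$. Then $\eta$ is positive at no more than one end of the cell. If $x_j$ is such an end, $\ell_{\theta_j}$ equals $\omega$ at $x_j$, and is positive at the other end by Assumption 1. So $\eta\le\ell_{\theta_j}$ on the cell. The same argument applies to $-\eta$, and therefore $|\eta|<\omega$ inside the cell.

Thus $|\eta|\le\omega$ on $\mathbb R$, and $\int\eta\,\mathrm d\nu=\int\omega\,\mathrm d|\nu|$. Any $\nu'$ satisfying (5) obeys

$$\int\omega\,\mathrm d|\nu'|\ \ge\ \int\eta\,\mathrm d\nu'=\int\eta\,\mathrm d\nu=\int\omega\,\mathrm d|\nu|.$$

So $\nu$ is optimal, and every minimiser is supported on $\{|\eta|=\omega\}$. This set has at most one point in each $[x_i,x_{i+1})$ with $1<i<n$, and no other point. For $\tau\in[x_i,x_{i+1})$, the first non-zero entry of $(H_j(\tau))_j$ has index $i$. These vectors are therefore linearly independent, and (5) determines the minimiser.

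Finally, an arch of $q$ gates is adjacent to $q+1$ indices and yields $q$ kinks. Distinct arches are adjacent to disjoint sets of indices. Every other index with $c_i\ne0$ yields one kink, which gives the formula for $K$. ∎

### B.2 Proof of Corollary 1

A run of length $m$ has $m-1$ unpinned gates, so it carries at most $\lfloor m/2\rfloor$ arches. Theorem 1 and Equation (2) give the first point.

For even $m$, there are $m/2$ arches exactly when the cleared gates of the run are $l+1,l+3,\dots,l+m-1$. The line $Q_lQ_{l+2}\cdots Q_{l+m}$ always clears these gates, given the direction in which the chain turns there. It is thus the string if and only if it obeys the bending rule, which is the second point.

If $m\ge2$, the run carries at least one arch. Otherwise all its angles $\phi_i$ would vanish, contradicting Lemma 1. Each run therefore contributes at most $\max(m-1,1)\le2\lceil m/2\rceil-1$ kinks. ∎

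### B.3 Two counting formulas

Set $k_i=0$ if $c_i=0$. If $c_i\neq0$, set $k_i=1/2$ when exactly one of the gates $i-1$ and $i$ is touched, and $k_i=1$ otherwise. Share each kink lying inside a cell equally between the two ends of that cell. Theorem 1 then gives the first formula below:

$$K=\sum_ik_i,\qquad\Big|K_{\min}-\frac n2\Big|\le1+\frac12\#\{\text{pinned gates}\}.\tag{6}$$

The second follows from (2). Indeed, the number of runs and the number of indices $1<i<n$ with $c_i=0$ are each at most the number of pinned gates.

## C Proofs of Section 4

Let $h=|I|/(n-1)$, $\xi_i=x_i+h/2$ and $\rho_i=r_{i+1}-2r_i+r_{i-1}$. Set $Z_i=4e_iz_i/h^2$. After a vertical rescaling, the upper gates have height $Z_i$ and the lower gates have height $-Z_i$.

Let $i_n(x)$ be the index $i$ with $x\in[x_i,x_{i+1})$. By (6),

$$hK=\int_Ik_{i_n(x)}\,\mathrm dx.\tag{7}$$

### C.1 Position of the gates

**Lemma 2.** *For large $n$, one can choose $\alpha_1$ so that, for arbitrary perturbations $r_i$ and all $1<i<n$,*

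$$s_i-s_{i-1}=hS'(x_i)+O\big(h^3+|\rho_i|/h\big),\qquad Z_i+Z_{i-1}=2G(x_i)+O\big(h^2+|\rho_i|/h^2\big).\tag{8}$$

*Suppose moreover that $F''$ has a constant sign $\chi\in\{\pm1\}$ on $[x_i,x_{i+1}]$, and that $c_i$ and $c_{i+1}$ have this sign. With $R_i=h^3+(|\rho_i|+|\rho_{i+1}|)/h$,*

$$\begin{aligned}s_{i+1}-s_{i-1}&=2hS'(\xi_i)+O(R_i),\\ Z_{i+1}-Z_{i-1}&=2hG'(\xi_i)+\frac{2\chi(\rho_{i+1}-\rho_i)}{h^2\omega(x_i)}+O(R_i).\end{aligned}\tag{9}$$

*The implied constants depend only on $F$ and $I$.*

*Proof.* The angles $\gamma_i=e_i\alpha_i$ satisfy $\gamma_i+\gamma_{i+1}=\Delta_i$. Let $\Gamma=\frac h2\arctan'-\frac{h^3}{24}\arctan'''$. A Taylor expansion at $\xi_i$ gives

$$\Gamma(x_i)+\Gamma(x_{i+1})=h\arctan'(\xi_i)+\frac{h^3}{24}\arctan'''(\xi_i)+O(h^5)=\Delta_i+O(h^5).$$

Choose $\alpha_1=\Gamma(x_1)$. Summing the errors yields $\gamma_i=\Gamma(x_i)+O(h^4)$. All the angles are then $O(h)$, so this choice is admissible. We also have

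$$c_i=hF''(x_i)+\frac{h^3}{12}F^{(4)}(x_i)+\frac{\rho_i}h+O(h^5),$$

$$s_i-s_{i-1}=M_i\cos\gamma_i,\qquad Z_i+Z_{i-1}=4h^{-2}M_i\sin\gamma_i.$$

Since $\arctan'=\omega^{-2}$, Equation (8) follows. Adding two consecutive increments of $s$ gives the first line of (9).

When $c_i$ and $F''(x_i)$ have sign $\chi$, expanding one order further gives

$$Z_i+Z_{i-1}=2G(x_i)+\chi h^2B(x_i)+\frac{2\chi\rho_i}{h^2\omega(x_i)}+O(h^3+|\rho_i|),$$

where $B$ is a smooth function independent of $n$. Subtracting this identity from the one at $i+1$ gives the second line of (9). ∎

In the rest of Appendix C, $\max_i|r_i|=o(h^4)$. We place $Q_1$ so that $s_1=0$ and $Z_1=G(x_-)$.

The function $G$ is Lipschitz and piecewise smooth. So $G(\xi_i)+G(\xi_{i-1})-2G(x_i)$ is $O(h^2)$, except at boundedly many indices where it is $O(h)$. Summing the errors in (8) then gives, uniformly in $i$,

$$s_i=S(x_i)+O(h),\qquad Z_i=G(x_i)+O(h).\tag{10}$$

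On any compact interval where $F''\ne0$, Equation (9) gives uniformly

$$\frac{Z_{i+1}-Z_{i-1}}{s_{i+1}-s_{i-1}}=p(\xi_i)+o(h).\tag{11}$$

If moreover $p'>0$ on that interval, then for large $n$ its upper gates form a strictly convex polygonal line, and its lower gates a strictly concave one.

Finally, a pinned gate with $1<i<n-1$ satisfies $F''(x_i)=O(h)$. Hence $Z_i=O(h)$ at such a gate, and there are $o(n)$ of them. By (6), $hK_{\min}\to|I|/2$.

### C.2 Proof of Theorem 2

Fix the parity of $n$ and drop the subscript $\pm$. Perturbing (4) by test functions of one sign shows that $A$ is locally concave where $A<g$, and locally convex where $A>-g$.

**Step 1: convergence of the string.** Rescale the abscissae to $t_i=Ls_i/s_{n-1}$, and let $T_n$ be the string for the gates $(t_i,e_iZ_i)$. By (10) and the uniform continuity of $g$, there is $\epsilon=\epsilon_n\to0$ such that:

- $|Z_i-g(t)|\le\epsilon$ for all $t\in[t_{i-2},t_{i+2}]$, with indices truncated to $[n-1]$;
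- $|Z_i|\le\epsilon$ at every pinned gate with $1<i<n-1$.

In particular $|T_n-A|\le\epsilon$ at $0$ and at $L$, since $e_{n-1}=(-1)^n$. We record two further facts.

(a) *$T_n\le g+\epsilon$ everywhere.* Let $i$ be a lower gate. Either it is touched, or $T_n$ is affine on $[t_{i-1},t_{i+1}]$. In both cases, $T_n\le\max(Z_{i-1},-Z_i,Z_{i+1})\le g+\epsilon$ on that interval.

(b) *If the slope of $T_n$ decreases at an interior point $t$, then $T_n(t)\le-g(t)+3\epsilon$.* By the bending rule, $t$ is the abscissa of a touched lower gate or of a pinned gate. In the first case $T_n(t)\le-g(t)+\epsilon$. In the second, $|T_n(t)|\le\epsilon$ and $g(t)\le2\epsilon$.

Suppose that $\max(T_n-A)>3\epsilon$, and let $t$ be the leftmost maximiser, which is an interior point. By (a), $A(t)<g(t)$, so $A$ is concave near $t$. By (b) and $A\ge-g$, $T_n$ is convex near $t$. So $T_n-A$ is convex near an interior maximiser, and hence locally constant. This contradicts the choice of $t$. The symmetric argument completes the bound $\|T_n-A\|_\infty\le3\epsilon$.

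**Step 2: lower bound.** If $x\notin C$, then $|A(S(x))|<G(x)$. By Step 1 and (10), the gates $i_n(x)-1$ and $i_n(x)$ are cleared for large $n$, so $k_{i_n(x)}=1$. At every interior $x$ with $F''(x)\neq0$, we have $k_{i_n(x)}\ge1/2$ for large $n$. Fatou's lemma in (7) yields $\liminf hK\ge|I|-|C|/2$, which is the claimed bound.

**Step 3: equality.** Assume that $p'\ne0$ almost everywhere on $C$. Almost every $x\in C$ then satisfies $F''(x)\neq0$ and $p'(x)\neq0$, and is an accumulation point of $C$ from both sides. Fix such a point. By symmetry, assume that $A(S(x))=G(x)$.

Choose a compact interval $J$ around $x$ on which $A\circ S>0$ and neither $F''$ nor $p'$ vanishes. The function $A$ is convex on $S(J)$. If $p'$ were negative on $J$, then $g-A$ would be non-negative and strictly concave with an interior zero, which is impossible. So $p'>0$, and $g$ is strictly convex on $S(J)$.

On each side of $S(x)$, the function $A$ agrees with $g$ at three interior points of $S(J)$, so it is not affine between them. By Step 1, for large $n$, $T_n$ bends on each side of $S(x)$, at a distance bounded away from zero. No gate in $J$ is pinned. No lower gate in $J$ is touched, since $T_n>0$ there. These bends therefore occur at touched upper gates.

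By (11), the upper gates between these bends form a strictly convex line. The string cannot skip one of them, as it would then pass above it. So all of them are touched, while the lower gates are cleared, and $k_{i_n(x)}=1/2$. Dominated convergence in (7) gives $hK\to|I|-|C|/2$. ∎

### C.3 Proof of Corollary 2

Suppose that $|C_\pm|=|I|$. As $C_\pm$ is closed, $|A_\pm|=g$ everywhere. If $F''$ has no zero, then $A_\pm$ has constant sign, which excludes the sign $-$.

If $F''(x_0)=0$, consider a punctured one-sided neighbourhood of $S(x_0)$ on which $g>0$. There, either $A_\pm=g$ is convex or $A_\pm=-g$ is concave. So $g$ is convex there, and $g(t)=O(|t-S(x_0)|)$. Hence $S'=\omega^2G=O(|S-S(x_0)|)$ on one side of $x_0$. By Grönwall's lemma, $S$ is constant on that side, contradicting Assumption 2. With Theorem 2, this proves the first point.

For the second point, $A_\pm$ vanishes at $S(u)$ and $S(v)$. By minimality, it vanishes between them. So $C_\pm\cap[u,v]$ consists of zeros of $F''$, and $|C_\pm|\le|I|-(v-u)$. ∎

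### C.4 Proof of Example 2

Here $G=2/\omega$, $S'=2\omega$ and $p(x)=-x/(1+x^2)^2$. On $[1,2]$, we have $|p|\le1/4$ and $p'(x)=(3x^2-1)/(1+x^2)^3>0$. For large $n$ there is a single run, of length $n-2$.

If $n$ is even, the line $Q_1Q_3\cdots Q_{n-1}$ is convex by (11). Corollary 1 gives $K=K_{\min}=n/2-1$.

If $n$ is odd, consider the segment from $(s_1,Z_1)$ to $(s_{n-1},-Z_{n-1})$. Its slope tends to

$$-\frac{G(1)+G(2)}L\le-\frac{\sqrt2+2/\sqrt5}{2\sqrt5}<-\frac12.$$

The line of upper gates starts at the left end of this segment, and the line of lower gates ends at its right end. By (11), both lines have slopes at most $1/4+o(1)$ in absolute value. So the segment clears all the other gates and is the string. There is one arch, and $K=n-3$. ∎

## D Proofs of Section 5

### D.1 Proof of Theorem 3

Write $\sigma=\sigma_n$, and assume first that $h^4\ll\sigma\ll h^2$. Fix an interior point $x$ at which $F''$ has sign $\chi\neq0$, and deterministic indices $i=i(n)$ with $x_i\to x$. We show that

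$$\mathbb P(\text{gate } i\text{ is touched})\to0.\tag{12}$$

Reflecting the heights if necessary, we treat $i$ as an upper gate. Fix an integer $q\ge1$ and consider the gates $i+j$ with $|j|\le2q$. In this window, $\rho_{i+j}=O_{\mathbb P}(\sigma)=o_{\mathbb P}(h^2)$. With probability tending to $1$, none of these gates is pinned and (9) applies.

**Step 1: a touched gate has a supporting line.** By (8), we can translate and rescale the axes so that gate $i$ is at the origin and gate $i+j$ is at

$$(j,0)+o_{\mathbb P}(1)\ \text{ for even } j,\qquad(j,-1)+o_{\mathbb P}(1)\ \text{ for odd }j.$$

Assume that all these errors are below $\epsilon=1/(2q+3)$ and that gate $i$ is touched. Let $\lambda_-\le\lambda_+$ be the left and right slopes of the string at the origin.

If $\lambda_-<0$, the string clears gate $i-1$ and does not bend there. Passing below gate $i-2$ then requires $\lambda_-\ge-\epsilon$. Similarly, $\lambda_+\le\epsilon$. So both slopes lie in $[-\epsilon,\epsilon]$.

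Moving away from the origin, the string is convex until it first touches a lower gate. Until then it stays above the line $z=\lambda_+s$, whose height in the window is at least $-(2q+1)\epsilon>-1+\epsilon$. So no lower gate of the window is touched. The line $z=\lambda_+s$ thus passes through gate $i$ and weakly below all the upper gates of the window.

**Step 2: such a line is unlikely.** For each lower gate $j$ in the window, (9) gives

$$Z_{j+1}-Z_{j-1}-p(x_i)(s_{j+1}-s_{j-1})=\frac{2\chi\sigma}{h^2\omega(x)}\Big(\varepsilon_{j+2}-3\varepsilon_{j+1}+3\varepsilon_j-\varepsilon_{j-1}+o_{\mathbb P}(1)\Big).$$

Here we used $G'(\xi_j)-p(x_i)S'(\xi_j)=O(h)$ and $h^2+\sigma/h=o(\sigma/h^2)$.

After a translation, a shear and a rescaling, the upper gates $i+2l$ with $|l|\le q$ therefore converge in law to the points $(l,\chi W_l)$. Here $W_0=0$ and, for a two-sided i.i.d. sequence $(\varepsilon_j)$,

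$$W_{l+1}-W_l=4(\varepsilon_{2l+1}-\varepsilon_{2l})+V_{l+1}-V_l,\qquad V_l=\varepsilon_{2l+1}-3\varepsilon_{2l}.$$

The existence of a supporting line is a closed condition, and it is preserved by these transformations. Hence

$$\limsup_n\mathbb P(\text{gate } i\text{ is touched})\le\mathbb P\big(\exists\lambda\ \forall|l|\le q:\ \chi W_l\ge\lambda l\big).$$

The admissible values of $\lambda$ form nested compact sets. As $q\to\infty$, the right-hand side thus decreases to the probability that one $\lambda$ works for all $l\in\mathbb Z$.

Since the variance is finite, $V_l=o(\sqrt{|l|})$ almost surely. So $W$ is a centred non-degenerate random walk up to an error $o(\sqrt{|l|})$. The law of large numbers, applied in both directions, forces $\lambda=0$. The law of the iterated logarithm shows that $\chi W$ takes negative values. The limiting probability is therefore zero, which proves (12).

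**Step 3: conclusion.** By (12), $\mathbb E\,k_{i_n(x)}\to1$ for almost every $x$. Equation (7) gives $\mathbb E[hK]\to|I|$. Since $hK\le|I|$, we get $K/n\to1$ in probability. Pinned gates are touched, so (12) also shows that their expected number is $o(n)$. By (6), $K_{\min}/n\to1/2$ in probability. This proves the first point.

Assume now that $\sigma\gg h^2$. Uniformly in $1<i<n$, we have $hc_i/\sigma=\varepsilon_{i+1}-2\varepsilon_i+\varepsilon_{i-1}+o(1)$. Choose $u<v$ such that $\mathbb P(\varepsilon_1\le u)>0$ and $\mathbb P(\varepsilon_1\ge v)>0$. For large $n$, the event

$$\{\varepsilon_{i-1}\ge v,\ \varepsilon_i\le u,\ \varepsilon_{i+1}\ge v,\ \varepsilon_{i+2}\le u\}$$

implies $c_i>0>c_{i+1}$, so that a run ends at $i$. By the law of large numbers, for some $c>0$ there are at least $cn$ runs with probability tending to $1$. Corollary 1 and $K_{\min}\le n$ give the second point. ∎

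### D.2 Proof of Theorem 4

Assumption 1 holds with probability tending to $1$, and we work on this event. Since $c_i=\int H_iF''$, only boundedly many gates are pinned, and $K_{\min}=n/2+O(1)$. We first give a local condition that forces a gate to be touched.

**Lemma 3.** *Suppose that gates $j-1$, $j$ and $j+1$ are not pinned, that $\Delta_{j-1}+\Delta_{j+1}<\Delta_j$, and that $M_{j+1}\sin\Delta_{j+1}<M_j\sin(\Delta_j-\Delta_{j+1})$. Then gate $j+1$ is touched. The mirror statement holds for gate $j-1$.*

*Proof.* If gate $j+1$ is cleared, Lemma 1 gives $\phi_{j+1}\le\Delta_{j+1}$, and so $\phi_j\ge\Delta_j-\Delta_{j+1}>\Delta_{j-1}$. Gate $j-1$ is then touched. Hence

$$M_j\sin(\Delta_j-\Delta_{j+1})\le M_j\sin\phi_j=d_j\le M_{j+1}\sin\phi_{j+1}\le M_{j+1}\sin\Delta_{j+1},$$

which is a contradiction. ∎

**Step 1: the limit model.** Let $(E_j)_{j\in\mathbb Z}$ be i.i.d. standard exponential variables. Define a chain of gates $P_j$, up to translation and shear, by

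$$\bar\alpha_{j+1}=\bar\alpha_j-e_jE_j,\qquad P_j-P_{j-1}=(E_{j-1}+E_j)\,(1,\bar\alpha_j).$$

Call $j$ *dominant* if $E_j>3\max(E_{j-1},E_{j+1})$. This has probability $\int_0^\infty2(e^{-t}-e^{-2t})e^{-3t}\,\mathrm dt=1/10$. Pin the gates $j-1$ and $j+1$ for each dominant $j$. Almost surely, there are infinitely many pins in both directions.

The taut strings between consecutive pins define weights $k_j^*\in\{1/2,1\}$ as in Appendix B.3. Shifting $(E_j)$ by one index shifts the chain and reflects it, exchanging upper and lower gates. So $k_j^*$ is a fixed function of $(E_{j+l})_{l\in\mathbb Z}$, and the sequence $(k_j^*)$ is stationary and ergodic. Set $\kappa=2\,\mathbb E\,k_0^*$.

If $-2$ and $1$ are both dominant, then gates $-1$ and $0$ are pinned and $k_0^*=1$. These two events are independent, so $\kappa\ge1+1/100$.

If $j$ is dominant, the string joins $P_{j-1}$ to $P_{j+1}$ by a segment that clears gate $j$. So $k_0^*=1/2$ whenever $-1$ or $0$ is dominant. These two events are disjoint, so $\kappa\le2-1/5$.

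**Step 2: stability.** For $j<l<m$, the determinant $\det(P_l-P_j,P_m-P_l)$ is a polynomial in $E_j,\dots,E_m$. Its mixed derivative in $E_j$ and $E_m$ is $\bar\alpha_m-\bar\alpha_{j+1}$, which is a non-zero linear form. Almost surely, then, no three gates are collinear.

Between two consecutive pins, the string thus bends strictly at each touched gate, and clears the other gates by a positive amount. These finitely many strict inequalities survive a small enough perturbation of the gates. By the bending rule, so does the set of touched gates.

**Step 3: coupling.** Let $X$ be the quantile function of the input distribution. It is $C^1$ with a positive derivative. The ordered sample can be realised as

$$x_j=X\Big(\frac{E_0+\dots+E_{j-1}}{E_0+\dots+E_n}\Big).$$

Fix $t\in(0,1)$ with $F''(X(t))\neq0$, and let $i=\lceil tn\rceil$. There are constants $\lambda,\mu>0$, depending on $t$, such that in any window of fixed size around $i$,

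$$n\Delta_j=\lambda E_j\,(1+o_{\mathbb P}(1)),\qquad nM_j=\mu(E_{j-1}+E_j)(1+o_{\mathbb P}(1)).\tag{13}$$

With probability tending to $1$, no gate of the actual chain is pinned in this window.

If $j$ is dominant, then $E_{j-1}+E_{j+1}<\frac23E_j$ and

$$(E_j+E_{j+1})E_{j+1}<\tfrac49E_j^2<\tfrac23E_j^2<(E_{j-1}+E_j)(E_j-E_{j+1}).$$

The mirror inequalities hold too. By (13) and Lemma 3, with probability tending to $1$, the actual string touches every gate of the window that is pinned in the limit model. Between two such gates, it coincides with the taut string pinned at them.

Choose $\alpha_1$ so that $|\alpha_j|\le\frac12(\arctan x_+-\arctan x_-)<\pi/2$ for all $j$. In the window, we then have

$$\frac{\cos\alpha_j}{\cos\alpha_i}=1+o_{\mathbb P}(1),\qquad\frac{n\cos^2\alpha_i}{\lambda}(\tan\alpha_j-\tan\alpha_i)=\bar\alpha_j-\bar\alpha_i+o_{\mathbb P}(1).$$

Normalise the limit chain by $P_i=0$ and $\bar\alpha_i=0$. After a translation, a shear and a rescaling of the axes, the actual gates in the window are at $P_j+o_{\mathbb P}(1)$.

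Consider the distances from $i$ to the pins surrounding gates $i-1$ and $i$, and the size of the perturbation allowed by Step 2 between these pins. Their laws do not depend on $n$. Letting $n$, and then the window size, tend to infinity therefore gives $\mathbb P(k_i\neq k_i^*)\to0$.

This holds for all but finitely many $t$, so dominated convergence yields $\frac1n\sum_{i\le n}|k_i-k_i^*|\to0$ in probability. By (6) and the ergodic theorem, $K/n\to\kappa/2$ in probability. Hence $K/K_{\min}\to\kappa$. ∎
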